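\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{cor}[satz]{Corollary}
\newtheorem{bem}[satz]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\lVert#1\rVert_{\mathrm{ind}}}
\newcommand{\dep}[1]{\lVert#1\rVert_{\mathrm{dep}}}

\begin{document}

\title{On the Maximum of Products of Random Variables beyond Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\xi$ and $\eta$ be independent integrable random variables, neither of them almost surely zero. We determine by how much $\Ex\max_{i,j}\abs{a_{ij}\xi_i\eta_j}$ can grow when the independent copies $\xi_i,\eta_j$ are replaced by arbitrarily dependent ones. Up to absolute constants, the supremum of the ratio over all matrices of all sizes is $K=\sup_s\int_0^s\xi^*\eta^*\big/\int_0^s(\xi\eta)^*$, and it suffices to test identity matrices. For $d\geq2$ factors the supremum lies between $K/4$ and $C_dK^{d-1}$, and both exponents are optimal. We also show that $K$ is finite exactly when the expected maximum on the product space is equivalent to the smallest product of Orlicz norms of a rank-one majorant of the coefficients. For two independent standard gaussian vectors this gives the order $\min_{\sigma_1,\sigma_2}\max_{i,j}\abs{a_{ij}}\sqrt{\ln(1+\sigma_1(i))\ln(1+\sigma_2(j))}$, where $\sigma_1,\sigma_2$ are permutations.
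\end{abstract}

\section{Introduction and Notation}

Let $\xi$ be an integrable random variable which is not almost surely zero. It determines an Orlicz function and an Orlicz norm on $\R^n$,
$$M_\xi(s)=\Ex(s\abs{\xi}-1)_+,\qquad \norm{v}_{M_\xi}=\inf\Big\{t>0:\sum_{j=1}^nM_\xi\big(\abs{v_j}/t\big)\leq1\Big\}.$$
Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} proved the following.

\begin{satz}\label{thm:glsw}
If $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, then for all $v\in\R^n$
$$\Ex\max_{j\leq n}\abs{v_j\xi_j}\sim\norm{v}_{M_\xi}.$$
\end{satz}

Prochno and Riemer \cite{PR} passed from vectors to matrices. For independent $q$-stable $\xi_i$ on $\Omega_1$ and independent $p$-stable $\eta_j$ on $\Omega_2$, $1<p<q<2$, they obtained
\begin{equation}\label{eq:PR}
\Ex_{\Omega_1}\Ex_{\Omega_2}\max_{i,j}\abs{a_{ij}\xi_i\eta_j}\sim_{p,q}\Big\lVert\big(\norm{(a_{ij})_i}_q\big)_j\Big\rVert_p .
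\end{equation}
They also treated a gaussian factor against a heavy-tailed one, and $\log$-$\gamma_{1,2}$ distributed factors. Alonso-Guti\'errez, Passenbrunner and Prochno \cite{APP} extended (\ref{eq:PR}) to a large class of distributions of $\xi$, while $\eta$ keeps a heavier power tail.

These proofs integrate over one factor of $\Omega_1\times\Omega_2$ at a time. We ask how much the value itself owes to the product space. \emph{Keep the distribution of every $\xi_i$ and every $\eta_j$, but allow any joint distribution. By what factor can $\Ex\max_{i,j}\abs{a_{ij}\xi_i\eta_j}$ grow, and which matrices are the worst?}

Maxima under arbitrary dependence go back at least to Lai and Robbins \cite{LR}. For a single sequence the factor is well known to be at most $e/(e-1)$, whatever the distribution. Agrawal, Ding, Saberi and Ye \cite{ADSY} call such a factor a correlation gap. They prove the bound $e/(e-1)$ for all monotone submodular set functions and show that the gap of a supermodular function can be exponentially large. A maximum of products is in general neither submodular nor supermodular. On the product space itself there are two-sided estimates for nonnegative $U$-statistics in terms of truncations or decompositions of the kernel, see \cite{GLZ,Rz}. They do not concern other joint distributions.

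In the second section we answer the question for all integrable distributions, up to absolute constants. We also treat $d$ factors, where a power $d-1$ appears and cannot be avoided. In the third section we use the answer to compute the expected maximum on the product space whenever the gap is finite. This covers the case of two or more gaussian factors, which is not contained in \cite{PR,APP}. There we also find the exact worst-case value for $\log$-$\gamma_{1,p}$ distributed factors.

\medskip
We write $A\sim B$ if $A/B$ lies between two positive absolute constants, and subscripts indicate on what the constants may depend otherwise. We put $[n]=\{1,\dots,n\}$. For a random variable $\zeta$ and $0<t\leq1$ let
$$\zeta^*(t)=\sup\{\lambda\geq0:\Pv(\abs{\zeta}\geq\lambda)\geq t\},\qquad \zeta^{**}(t)=\frac1t\int_0^t\zeta^*(u)\,du .$$
Both functions are nonincreasing, $\zeta^*\leq\zeta^{**}$, and $t\zeta^{**}(t)$ is nondecreasing. On a nonatomic probability space, $t\zeta^{**}(t)$ is the supremum of $\int_D\abs\zeta$ over the sets $D$ of measure $t$. On such a space Ryff's theorem says that $\abs\zeta=\zeta^*(T)$ almost surely for some $T$ which is uniformly distributed on $(0,1]$. For these facts see \cite[Chapter 2]{BS}. Independent copies $\zeta_j$ of $\zeta$ satisfy
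\begin{equation}\label{eq:max}
\tfrac12\,\zeta^{**}(1/n)\leq\Ex\max_{j\leq n}\abs{\zeta_j}\leq\zeta^{**}(1/n),
\end{equation}
as one sees by integrating $\frac12\min(1,nr)\leq1-(1-r)^n\leq\min(1,nr)$, $r=\Pv(\abs\zeta>\lambda)$, over $\lambda$. Of Theorem \ref{thm:glsw} our main proofs need only the inequality
\begin{equation}\label{eq:two}
\Ex\max_{j\leq n}\abs{v_j\zeta_j}\leq2\norm{v}_{M_\zeta},
\end{equation}
which follows from $\max_jy_j\leq1+\sum_j(y_j-1)_+$.

\section{Estimates for $\Ex\max\limits_{i}\abs{a_iX_{1,i_1}\cdots X_{d,i_d}}$}

From now on $\xi_1,\dots,\xi_d$ are independent integrable random variables, none of them almost surely zero. Their distributions may differ. Let $\xi_{k,j}$, $k\in[d]$, $j\in[n]$, be independent, with $\xi_{k,j}$ a copy of $\xi_k$. We call a family $(X_{k,j})$ \emph{admissible} if $\abs{X_{k,j}}$ is distributed as $\abs{\xi_k}$ for all $k$ and $j$. Nothing is assumed about its joint distribution. For real coefficients $a=(a_i)$, $i=(i_1,\dots,i_d)\in[n]^d$, put
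$$\ind a=\Ex\max_i\Big\lvert a_i\prod_{k=1}^d\xi_{k,i_k}\Big\rvert,\qquad
\dep a=\sup_{X\text{ admissible}}\Ex\max_i\Big\lvert a_i\prod_{k=1}^dX_{k,i_k}\Big\rvert .$$
Rectangular arrays are included by adding zeros. We compare the two numbers
$$\Gamma=\sup_n\,\sup_{a\neq0}\frac{\dep a}{\ind a}\qquad\text{and}\qquad
K=\sup_{0<s\leq1}\frac{\int_0^s\xi_1^*(t)\cdots\xi_d^*(t)\,dt}{\int_0^s(\xi_1\cdots\xi_d)^*(t)\,dt},$$
which may be infinite. The second one involves a single product, taken once with comonotone and once with independent factors. By Chebyshev's integral inequality $K\geq1$.

\begin{satz}\label{thm:main}
There is a constant $C_d$, depending only on $d$, such that
$$\tfrac14K\leq\Gamma\leq C_dK^{d-1}.$$
In particular $\Gamma\sim K$ for $d=2$. The lower bound needs only the diagonal arrays $\Delta_n=\one_{\{i_1=\dots=i_d\}}$, and only admissible families in which each of the $d$ sequences $(X_{k,j})_j$ is independent.
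\end{satz}

The idea for the upper bound is to record the index at which a dependent family attains its maximum, together with the quantiles of the $d$ factors there. The law of this record gives little mass to conditions on one factor. It may give too much mass to conditions on several factors at once. We correct this by moving mass to less extreme quantiles, in $d-1$ steps which cost a factor of order $K$ each. A second moment argument then finds the corrected configurations in the independent family.

In the proofs we assume, as we may, that all coefficients and random variables are nonnegative. We write $x_k=\xi_k^*$ and $\phi_k=\xi_k^{**}$. For nonempty $S\subset[d]$ let
$$g_S=\prod_{k\in S}x_k,\qquad G_S(s)=\int_0^sg_S(t)\,dt,\qquad H_S(s)=\int_0^s\Big(\prod_{k\in S}\xi_k\Big)^*(t)\,dt .$$
We omit $S$ if $S=[d]$, so that $K=\sup G/H$. Note that $K<\infty$ as soon as $G/H$ is bounded on some interval $(0,s_0]$, because $G(s)\leq G(s_0)/s_0$ and $H(s)\geq H(s_0)>0$ for $s\geq s_0$.

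We prepare the proof with three observations. The first lets us pass to subsets of the factors.

\begin{bem}\label{obs:sub}
If $\zeta,\eta$ are independent and integrable and $s,t\in(0,1]$, then
\begin{equation}\label{eq:prod}
(\zeta\eta)^{**}(st)\leq\zeta^{**}(s)\,\eta^{**}(st)+2\,\zeta^{**}(st)\,\eta^{**}(t).
\end{equation}
Consequently, with $\kappa=3^dK$, we have for all nonempty $S\subset[d]$
\begin{equation}\label{eq:sub}
H\leq3^dH_S\prod_{k\notin S}\phi_k\qquad\text{and}\qquad G_S\leq\kappa H_S .
\end{equation}
\end{bem}

\begin{proof}
We integrate $\zeta^*(u)\eta^*(v)$ over a set $D\subset(0,1]^2$ of measure $st$. The part of $D$ where $u>s$ contributes at most $\zeta^*(s)\,st\,\eta^{**}(st)$. The part where $v>t$ contributes at most $\eta^*(t)\,st\,\zeta^{**}(st)$. The rest lies in $(0,s]\times(0,t]$ and contributes at most $st\,\zeta^{**}(s)\eta^{**}(t)\leq st\,\zeta^{**}(st)\eta^{**}(t)$. This proves (\ref{eq:prod}).

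In particular $(\zeta\eta)^{**}\leq3\zeta^{**}\eta^{**}$, and iteration gives the first part of (\ref{eq:sub}). The second part follows from the first, since Chebyshev's integral inequality yields $G_S\prod_{k\notin S}\phi_k\leq G\leq KH$.
\end{proof}

The second observation is the usual second moment method, in a continuous form of the language of spread measures \cite{Ta}. Let $L\geq1$. A measure $\nu$ on $[n]^d\times(0,1]^d$ is called \emph{$L$-spread} if its total mass is at most $1$ and
$$\nu\{(i,t):\ i_k=j_k\text{ and }t_k\leq r_k\text{ for all }k\in S\}\leq L\prod_{k\in S}r_k$$
for all nonempty $S\subset[d]$, all $j_k\in[n]$ and all $r_k>0$. Given $a$, we put
$$w(i,t)=a_i\prod_{k=1}^dx_k(t_k).$$

\begin{bem}\label{obs:spread}
If $\nu$ is $L$-spread, then $\int w\,d\nu\leq5^dL\ind a$.
\end{bem}

\begin{proof}
Write $\xi_{k,j}=x_k(U_{k,j})$ with independent uniform $U_{k,j}$, and let $Z=\max_ia_i\prod_k\xi_{k,i_k}$. Fix $\lambda>0$ and put
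$$Y_{i,t}=\prod_{k=1}^d\frac2{t_k}\one_{\{t_k/2<U_{k,i_k}\leq t_k\}},\qquad N=\int_{\{w>\lambda\}}Y_{i,t}\,d\nu(i,t).$$
Then $\Ex N=\nu(w>\lambda)$. Since the $x_k$ are nonincreasing, $N>0$ implies $Z>\lambda$. If $S=\{k:i_k=i'_k\}$, independence gives
$$\Ex\,Y_{i,t}Y_{i',t'}\leq\prod_{k\in S}\frac2{t_k}\one_{\{t'_k\leq2t_k\}}.$$
We integrate over $(i',t')$, separately for each $S$, and then over $(i,t)\in\{w>\lambda\}$. This yields
$$\Ex N^2\leq\Ex N\sum_{S\subset[d]}4^{\abs S}L=5^dL\,\Ex N .$$
By the Cauchy--Schwarz inequality $(\Ex N)^2\leq\Pv(N>0)\,\Ex N^2$. Hence $\nu(w>\lambda)\leq5^dL\,\Pv(Z>\lambda)$, and we integrate over $\lambda$.
\end{proof}

The third observation turns the bound $G_S\leq\kappa H_S$ into a way of moving mass from the diagonal of the cube $(0,1]^S$ to points with larger coordinates.

\begin{bem}\label{obs:kernel}
Let $K<\infty$, $\theta=4d\kappa$, and let $S\subset[d]$ have at least two elements. There is a measurable function $h_S\geq0$ on $(0,1]\times(0,1]^S$ with the following properties.
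\begin{enumerate}[(a)]
\item $h_S(s,u)=0$ unless $u_k>s$ for all $k\in S$.
\item $\int h_S(s,u)\,du\leq1$ for all $s$, and $\int_0^1h_S(s,u)\,ds\leq1$ for all $u$.
\item If $x_k(s)>\theta\,\Ex\xi_k$ for all $k\in S$, then
$$\int h_S(s,u)\prod_{k\in S}\frac{x_k(u_k)}{x_k(s)}\,du\geq\frac1{4\kappa}.$$
\end{enumerate}
\end{bem}

\begin{proof}
Let $F(u)=\prod_{k\in S}x_k(u_k)$, so that $H_S(r)=\int_0^rF^*$. By Ryff's theorem there is a measure preserving map $\rho:(0,1]^S\to(0,1]$ with $F=F^*\circ\rho$ almost everywhere. Consider the interval
$$J_s=\big\{r\in(0,s]:\ G_S(s)/2<\kappa H_S(r)\leq G_S(s)\big\}.$$
The function $H_S$ is continuous, $H_S(0)=0$, and $\kappa H_S(s)\geq G_S(s)>0$. Therefore $\int_{J_s}F^*=G_S(s)/(2\kappa)$. We define
$$h^0(s,u)=\frac{g_S(s)}{G_S(s)}\one_{\{\rho(u)\in J_s\}},\qquad h_S(s,u)=h^0(s,u)\prod_{k\in S}\one_{\{u_k>s\}}.$$
Then (a) holds. As $g_S$ is nonincreasing, $\int h^0(s,u)\,du\leq sg_S(s)/G_S(s)\leq1$. For fixed $u$ and $c=\kappa H_S(\rho(u))$, the condition $\rho(u)\in J_s$ forces $c\leq G_S(s)<2c$. Since $g_S/G_S=(\ln G_S)'$ almost everywhere, $\int_0^1h^0(s,u)\,ds\leq\ln2$. This proves (b).

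For (c), note first that $\int h^0(s,u)F(u)\,du=g_S(s)/(2\kappa)$. Let $l\in S$. We have $G_S(s)\geq\big(\int_0^sx_l\big)\prod_{k\in S\setminus\{l\}}x_k(s)$, and so
\begin{align*}
\int_{\{u_l\leq s\}}h^0(s,u)F(u)\,du
&\leq\frac{g_S(s)}{G_S(s)}\Big(\int_0^sx_l\Big)\prod_{k\in S\setminus\{l\}}\Ex\xi_k\\
&\leq g_S(s)\prod_{k\in S\setminus\{l\}}\frac{\Ex\xi_k}{x_k(s)}\leq\frac{g_S(s)}\theta .
\end{align*}
In the last step we used $\abs S\geq2$ and $\theta\geq1$. Subtracting these at most $d$ terms, we get
$$\int h_S(s,u)F(u)\,du\geq g_S(s)\Big(\frac1{2\kappa}-\frac d\theta\Big)=\frac{g_S(s)}{4\kappa},$$
which is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Lower bound.} Let $U_1,\dots,U_n$ be independent and uniform, and let $X_{k,j}=x_k(U_j)$. By (\ref{eq:max}),
\begin{equation}\label{eq:diag}
\dep{\Delta_n}\geq\tfrac n2\,G(1/n),\qquad\ind{\Delta_n}\leq nH(1/n).
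\end{equation}
Given $s\in(0,1]$, take $n=\lfloor1/s\rfloor$. Then $s\leq1/n\leq2s$, so $G(1/n)\geq G(s)$ and $H(1/n)\leq2H(s)$. Hence $\Gamma\geq G(s)/(4H(s))$.

\medskip\noindent
\underline{Upper bound.} Let $K<\infty$ and let $(X_{k,j})$ be admissible. Enlarging the probability space if necessary, we write $X_{k,j}=x_k(T_{k,j})$, where each $T_{k,j}$ is uniform. Let $W=\max_ia_i\prod_kX_{k,i_k}$. Let $I$ be the lexicographically first index at which this maximum is attained, and put $\tau_k=T_{k,I_k}$. Then $W=w(I,\tau)$. For all $k,j$ and all measurable $f\geq0$,
\begin{equation}\label{eq:one}
\Ex\,\one_{\{I_k=j\}}f(\tau_k)\leq\Ex f(T_{k,j})=\int_0^1f(s)\,ds .
\end{equation}
We use induction on $d$. For $d=1$ the law of $(I,\tau)$ is $1$-spread by (\ref{eq:one}), so $C_1=5$ will do. For $d\geq2$ we distinguish two kinds of events.

\medskip\noindent
\underline{Case 1:} One factor is small. For $l\in[d]$ let $B_l=\{x_l(\tau_l)\leq\theta\,\Ex\xi_l\}$, and let $b=\max_{i_l}a_i$, an array with $d-1$ indices. On $B_l$ we have $W\leq\theta\,\Ex\xi_l\cdot\max_ia_i\prod_{k\neq l}X_{k,i_k}$. By (\ref{eq:sub}), the constant $K$ of the variables $\xi_k$, $k\neq l$, is at most $\kappa$. We apply the induction hypothesis to $b$ and these variables, and then Jensen's inequality in the variables $\xi_{l,j}$:
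\begin{equation}\label{eq:small}
\Ex W\one_{B_l}\leq\theta\,C_{d-1}\kappa^{d-2}\,(\Ex\xi_l)\ind b\leq4d\,C_{d-1}\kappa^{d-1}\ind a .
\end{equation}

\noindent
\underline{Case 2:} No factor is small. The complement of $\bigcup_lB_l$ is covered by $d!$ events on each of which the order of the $\tau_k$ is fixed. After relabelling the factors, it is enough to treat
$$A=\{\tau_1\geq\tau_2\geq\dots\geq\tau_d\}\setminus\bigcup_{l}B_l .$$
Let $u=(u^2,\dots,u^d)$ with $u^m\in(0,1]^m$. For $k\in[d]$ let $t_k=t_k(\tau,u)$ be the largest of the numbers $\tau_k$ and $u^m_k$, $\max(k,2)\leq m\leq d$. We define a measure $\nu$ by
$$\int f\,d\nu=\Ex\,\one_A\int f\big(I,t(\tau,u)\big)\prod_{m=2}^dh_{[m]}(\tau_m,u^m)\,du .$$

We claim that $\nu$ is $1$-spread. Its mass is at most $1$ by (b). Consider the set $E=\{i_k=j_k\text{ and }t_k\leq r_k\text{ for all }k\in S\}$, and let $m=\max S$. If $m=1$, then $\nu(E)\leq r_1$ by (\ref{eq:one}), because $t_1\geq\tau_1$. If $m\geq2$, then $(I,t)\in E$ implies that $I_m=j_m$ and that $u^m$ lies in the box
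$$Q=\{v\in(0,1]^m:\ v_k\leq r_k\text{ for all }k\in S\}.$$
We integrate out the other components of $u$ by (b). Then (\ref{eq:one}) and the second half of (b) give
$$\nu(E)\leq\Ex\,\one_{\{I_m=j_m\}}\int_Qh_{[m]}(\tau_m,v)\,dv\leq\int_Q\int_0^1h_{[m]}(s,v)\,ds\,dv\leq\prod_{k\in S}r_k .$$
This proves the claim.

Next we estimate $\int w\,d\nu$ from below. On $A$ we have
\begin{equation}\label{eq:order}
x_k(\tau_m)\geq x_k(\tau_k)>\theta\,\Ex\xi_k\qquad\text{for }k\leq m .
\end{equation}
Put $q_k^m=x_k(u_k^m)/x_k(\tau_m)$. Wherever the product of the kernels is not zero, (a) shows that all $q^m_k$ lie in $[0,1]$. By (\ref{eq:order}) we also have $x_k(u_k^m)\geq q_k^mx_k(\tau_k)$. Now $x_k(t_k)$ is the smallest of the numbers $x_k(\tau_k)$ and $x_k(u_k^m)$, so $x_k(t_k)\geq x_k(\tau_k)\prod_mq_k^m$. Therefore
$$w\big(I,t(\tau,u)\big)\geq W\prod_{m=2}^d\ \prod_{k=1}^m\frac{x_k(u_k^m)}{x_k(\tau_m)} .$$
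By (\ref{eq:order}), property (c) applies with $S=[m]$ and $s=\tau_m$ for each $m\geq2$. We obtain $\int w\,d\nu\geq(4\kappa)^{-(d-1)}\,\Ex W\one_A$, and Observation \ref{obs:spread} yields
\begin{equation}\label{eq:large}
\Ex W\one_A\leq5^d(4\kappa)^{d-1}\ind a .
\end{equation}
Adding up (\ref{eq:small}) and (\ref{eq:large}), we arrive at
$$\Ex W\leq\big(4d^2C_{d-1}+d!\,5^d4^{d-1}\big)(3^dK)^{d-1}\ind a ,$$
which completes the induction.
\end{proof}

One might suspect that $\Gamma\sim_dK$ for every $d$. This is false. For $d\geq3$ the diagonal arrays still decide whether $\Gamma$ is finite, but arrays shaped like trees can be much worse.

\begin{satz}\label{thm:sharp}
Let $d\geq2$ and $\beta>1$. There are two-valued $\xi_1,\dots,\xi_d$ with $K\leq\beta$ and $\Gamma\geq\beta^{d-1}/2$. There are also $\xi_1,\dots,\xi_d$ with $K=\beta$ and $\Gamma\leq C_2\beta$.
\end{satz}

\begin{proof}
Choose an integer $n_1\geq d^2\beta^d$ and put $n_k=n_1\cdots n_{k-1}$ for $2\leq k\leq d$. Let $\xi_k$ equal $\beta$ with probability $1/n_k$, and $1$ otherwise.

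Given $s$, let $m$ be the number of $k$ with $s\leq1/n_k$. Then $g(s)=\beta^m$. If $m\geq2$, the event $\xi_1=\dots=\xi_{m-1}=\beta$ has probability $1/n_m\geq s$, so $(\xi_1\cdots\xi_d)^*(s)\geq\beta^{m-1}$. For $m\leq1$ this inequality is trivial. Hence $K\leq\beta$.

Let $n=n_d$ and $i_k(j)=\lceil jn_k/n\rceil$. Let $a$ be the indicator of the set of all $(i_1(j),\dots,i_d(j))$, $j\in[n]$. Choose $J$ uniformly in $[n]$. For $j\leq n_k$ put $X_{k,j}=\beta$ if $j=i_k(J)$, and $X_{k,j}=1$ otherwise. The variables with $j>n_k$ play no role and may be any copies of $\xi_k$. This family is admissible, so $\dep a\geq\beta^d$.

If $k<l$, then $n_k$ divides $n_l$ and $i_l(j)$ determines $i_k(j)$. So there are only $n_l$ different pairs $(i_k(j),i_l(j))$. The probability that $\xi_{k,i_k(j)}=\xi_{l,i_l(j)}=\beta$ for some $j$ is therefore at most $n_l/(n_kn_l)\leq1/n_1$. Thus $\ind a\leq\beta+d^2\beta^d/n_1\leq2\beta$, and the first assertion follows.

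For the second, let $\xi_1,\xi_2$ be indicators of events of probability $1/\beta$, and let $\xi_k=1$ for $k\geq3$. Then $G(s)=\min(s,\beta^{-1})$ and $H(s)=\min(s,\beta^{-2})$, so $K=\beta$. Constant factors do not change $\Gamma$, and Theorem \ref{thm:main} applies with $d=2$.
\end{proof}

When all factors have the same distribution, the finiteness of $\Gamma$ is a simple condition on the tail, and it is the same for all $d\geq2$. We say that $\xi$ satisfies (D) if there are $C\geq1$ and $t_0\in(0,1)$ such that
\begin{equation}\tag{D}
\xi^*(t^2)\leq C\,\xi^*(t)\qquad\text{for }0<t\leq t_0 .
\end{equation}
Bounded, gaussian and Weibull variables satisfy (D). Lognormal variables and variables with a power tail do not.

\begin{cor}\label{cor:D}
If every $\xi_k$ satisfies \textup{(D)}, then $\Gamma<\infty$. Conversely, if $d\geq2$, all $\xi_k$ are distributed as $\xi$, and $\Gamma<\infty$, then $\xi$ satisfies \textup{(D)}. Moreover, \textup{(D)} implies $\xi^{**}(t^2)\leq C'\xi^{**}(t)$ for some $C'$ and all $t\in(0,1]$.
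\end{cor}

\begin{proof}
Take $C$ and $t_0$ common to all $k$. For $t\leq t_0$, iteration of (D) gives $x_k(t^d)\leq C^dx_k(t)$. With probability at least $t^d$ we have $\xi_k\geq x_k(t)$ for all $k$. Hence
$$(\xi_1\cdots\xi_d)^*(t^d)\geq g(t)\geq C^{-d^2}g(t^d).$$
So $G/H$ is bounded near zero, and $\Gamma<\infty$ by Theorem \ref{thm:main}.

For the converse write $x=\xi^*$ and $\phi=\xi^{**}$. By Theorem \ref{thm:main}, $\kappa<\infty$. The Cauchy--Schwarz inequality, (\ref{eq:sub}) and (\ref{eq:prod}) give
$$\phi(t^2)^2\leq t^{-2}G_{\{1,2\}}(t^2)\leq\kappa(\xi_1\xi_2)^{**}(t^2)\leq3\kappa\,\phi(t)\phi(t^2).$$
Thus $\phi(t^2)\leq3\kappa\phi(t)$ for all $t\in(0,1]$. Together with the first part, applied to two copies of $\xi$, this proves the last assertion. Splitting $\int_0^tx$ at $t^2$, we further get
$$\phi(t)\leq t\phi(t^2)+x(t^2)\leq3\kappa t\,\phi(t)+x(t^2).$$
For $t\leq1/(6\kappa)$ it follows that $\phi(t)\leq2x(t^2)$, and so $x(t^4)\leq\phi(t^4)\leq9\kappa^2\phi(t)\leq18\kappa^2x(t^2)$. This is (D).
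\end{proof}

For gaussian factors we can also identify the dependence on $d$.

\begin{satz}\label{thm:gauss}
If $d\geq2$ and $\xi_1,\dots,\xi_d$ are standard gaussian, then $\Gamma^{1/d}\sim\sqrt d$.
\end{satz}

\begin{proof}
We use the standard estimates $x_k(t)\leq\sqrt{2\ln(2/t)}$ for $t\leq1$ and $x_k(t)\geq c\sqrt{\ln(1/t)}$ for $t\leq1/2$. For $n=2^d$ we have $\ind{\Delta_n}\leq n=2^d$, while (\ref{eq:diag}) gives $\dep{\Delta_n}\geq\frac12(c\sqrt{d\ln2})^d$. This is the lower bound.

For the upper bound take $W$, $I$ and $\tau$ as in the proof of Theorem \ref{thm:main}, and put $t_k=\tau_k^{1/d}/2$. The law of $(I,t)$ is $2^d$-spread. Indeed, it is enough to consider $r_k\leq1/2$, and then (\ref{eq:one}) bounds the measure in question by $\min_{k\in S}(2r_k)^d\leq\prod_{k\in S}2r_k$. Since $\ln(2/\tau_k)\leq d\ln(1/t_k)$, we have $W\leq(\sqrt{2d}/c)^d\,w(I,t)$. Observation \ref{obs:spread} gives $\Gamma\leq(10\sqrt{2d}/c)^d$.
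\end{proof}

Because many norms are generated by expected maxima, the comparison is not confined to the maximum.

\begin{cor}\label{cor:norms}
Let $K<\infty$ and $1\leq r\leq\infty$. For all $a$ and all admissible families,
$$\Ex\Big\lVert\Big(a_i\prod_kX_{k,i_k}\Big)_i\Big\rVert_r\leq C_dK^{d-1}\,\Ex\Big\lVert\Big(a_i\prod_k\xi_{k,i_k}\Big)_i\Big\rVert_r .$$
Up to an additional absolute constant, the same holds for every Orlicz norm $\norm\cdot_{M_\zeta}$ of Theorem \ref{thm:glsw}.
\end{cor}

\begin{proof}
Let $(\zeta_i)_{i\in[n]^d}$ be a random array independent of everything else. We apply Theorem \ref{thm:main} to the coefficients $a_i\zeta_i$ and integrate over $(\zeta_i)$. This proves the inequality for the functional $y\mapsto\Ex\max_i\abs{y_i\zeta_i}$. For $1<r<\infty$ take independent $\zeta_i$ with $\Pv(\zeta_i\leq\lambda)=\exp(-\lambda^{-r})$, $\lambda>0$. For $r=1$ take the indicator of one uniformly chosen index. In both cases the functional is a positive multiple of $\norm y_r$. For Orlicz norms take independent copies of $\zeta$ and use Theorem \ref{thm:glsw}.
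\end{proof}

\section{Estimates in terms of rank-one majorants}

If $a_i=\prod_kv_{k,i_k}$ has rank one, then $\ind a$ splits into $d$ expectations, to which Theorem \ref{thm:glsw} applies. For general $a$ this suggests the quantity
$$R(a)=\inf\Big\{\prod_{k=1}^d\norm{v_k}_{M_{\xi_k}}:\ v_k\in[0,\infty)^n,\ \abs{a_i}\leq\prod_{k=1}^dv_{k,i_k}\text{ for all }i\Big\}.$$
We shall also use
$$\Lambda(a)=\inf_\mu\ \max_i\ \abs{a_i}\prod_{k=1}^d\xi_k^{**}(\mu_{k,i_k}),$$
where the infimum runs over all $\mu_{k,j}>0$ with $\sum_j\mu_{k,j}\leq1$ for each $k$. It turns out that a single majorant of rank one gives the right order precisely when dependence does no harm.

\begin{satz}\label{thm:rank}
For all $n$ and $a$,
\begin{equation}\label{eq:chain}
2^{-d}\ind a\leq R(a)\leq\Lambda(a)\leq\dep a .
\end{equation}
Furthermore, there is a constant $C$ with $R(a)\leq C\ind a$ for all $n$ and $a$ if and only if $K<\infty$. In that case the four quantities in \textup{(\ref{eq:chain})} are equivalent, with constants depending only on $d$ and $K$.
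\end{satz}

The last inequality of (\ref{eq:chain}) rests on a variational argument. It adapts, through logarithms, the known duality for maxima of sums with given marginals, see Meilijson and N\'adas \cite{MN} and Natarajan, Song and Teo \cite{NST}. For a probability vector $\pi$ on $[n]^d$ let $\pi^{(k)}_j=\sum_{i:\,i_k=j}\pi_i$ be its marginals.

\begin{bem}\label{obs:var}
For all $a$,
$$\Lambda(a)\leq\sup_\pi\sum_{i:\,\pi_i>0}\pi_i\abs{a_i}\prod_{k=1}^d\phi_k\big(\pi^{(k)}_{i_k}\big).$$
\end{bem}

\begin{proof}
Let $a\neq0$ and $0<\varepsilon<1$. The functions $\psi_k(t)=\phi_k(\max(t,\varepsilon))$ are positive and continuous on $[0,1]$. Among the probability vectors on $\{i:a_i>0\}$ let $\pi$ maximize
$$\sum_i\pi_i\ln a_i+\sum_{k,j}\int_0^{\pi_j^{(k)}}\ln\psi_k(t)\,dt .$$
Put $c_i=a_i\prod_k\psi_k(\pi^{(k)}_{i_k})$. Moving mass from $i$ to $i'$ changes the above expression at the rate $\ln c_{i'}-\ln c_i$. Hence $c_i$ is maximal whenever $\pi_i>0$, and $\max_ic_i=\sum_i\pi_ic_i$. Since $\psi_k\leq\phi_k$, this number is at most the supremum in the assertion.

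The numbers $\mu_{k,j}=\max(\pi_j^{(k)},\varepsilon)/(1+n\varepsilon)$ are allowed in the definition of $\Lambda(a)$. As $t\phi_k(t)$ is nondecreasing, $\phi_k(\mu_{k,j})\leq(1+n\varepsilon)\psi_k(\pi^{(k)}_j)$. So $\Lambda(a)\leq(1+n\varepsilon)^d\max_ic_i$, and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
\underline{The inequalities (\ref{eq:chain}).} The first follows from independence and (\ref{eq:two}). For the second, given $\mu$, put $v_{k,j}=1/\phi_k(\mu_{k,j})$. Then $v_{k,j}x_k(t)\leq1$ for $t\geq\mu_{k,j}$, and so
$$M_{\xi_k}(v_{k,j})\leq v_{k,j}\int_0^{\mu_{k,j}}x_k(t)\,dt=\mu_{k,j}.$$
Hence $\norm{v_k}_{M_{\xi_k}}\leq1$. With $\lambda=\max_ia_i\prod_k\phi_k(\mu_{k,i_k})$ we have $a_i\leq\lambda\prod_kv_{k,i_k}$ for all $i$, and thus $R(a)\leq\lambda$.

For the third, let $\pi$ be a probability vector and let $I$ have law $\pi$. Let $(V_1,\dots,V_d)$ be independent of $I$, with each $V_k$ uniform. Put
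\begin{equation}\label{eq:coupling}
T_{k,j}=\begin{cases}\pi_j^{(k)}V_k,&\text{if }I_k=j,\\[2pt] \pi_j^{(k)}+\big(1-\pi_j^{(k)}\big)V_k,&\text{if }I_k\neq j.\end{cases}
\end{equation}
Each $T_{k,j}$ is uniform, so the family $X_{k,j}=x_k(T_{k,j})$ is admissible. If the $V_k$ are independent, then
$$\dep a\geq\Ex\,a_I\prod_kX_{k,I_k}=\sum_{i:\,\pi_i>0}\pi_ia_i\prod_k\phi_k\big(\pi^{(k)}_{i_k}\big),$$
and Observation \ref{obs:var} applies.

\medskip\noindent
\underline{Sufficiency of $K<\infty$.} Theorem \ref{thm:main} closes the chain (\ref{eq:chain}).

\medskip\noindent
\underline{Necessity of $K<\infty$.} Assume that $R(a)\leq C\ind a$ for all $a$. If $\prod_kv_{k,j}\geq1$ for all $j\in[n]$, then the arithmetic means $\bar v_k$ satisfy $\prod_k\bar v_k\geq1$, since they dominate the geometric means. Averaging over permutations of the coordinates, and using (\ref{eq:two}) and (\ref{eq:max}), we get
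$$\norm{v_k}_{M_{\xi_k}}\geq\bar v_k\norm{(1,\dots,1)}_{M_{\xi_k}}\geq\tfrac14\bar v_k\,\phi_k(1/n).$$
Hence $\prod_k\phi_k(1/n)\leq4^dR(\Delta_n)\leq4^dCnH(1/n)$. Taking $n=\lfloor1/s\rfloor$, we obtain
\begin{equation}\label{eq:nec}
s\prod_{k=1}^d\phi_k(s)\leq8^dC\,H(s),\qquad0<s\leq1 .
\end{equation}
It therefore suffices to bound $G(s)$ by a multiple of $s\prod_k\phi_k(s)$ for small $s$.

This is clear if at most one $\xi_k$ is unbounded, because a bounded $\xi_k$ satisfies $x_k(t)\leq\phi_k(s)\norm{\xi_k}_\infty/\Ex\xi_k$ for all $s,t$. Otherwise, for each $k$ there is $l\neq k$ such that $\xi_l$ is unbounded. Put $D=24^dC$ and fix $\delta\in(0,1)$ with $\delta(4D)^d\leq1/2$. By (\ref{eq:nec}), the first part of (\ref{eq:sub}), and (\ref{eq:prod}),
$$\phi_l(\delta t)\phi_k(\delta t)\leq D\,(\xi_l\xi_k)^{**}(\delta t)\leq D\,\phi_l(\delta)\phi_k(\delta t)+2D\,\phi_l(\delta t)\phi_k(t).$$
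As $\xi_l$ is unbounded, $D\phi_l(\delta)\leq\phi_l(\delta t)/2$ for small $t$. So there is $t_0>0$ such that $\phi_k(\delta t)\leq4D\phi_k(t)$ for all $k$ and all $t\leq t_0$. For $s\leq t_0$ we conclude that
$$G(s)\leq\sum_{m\geq0}\delta^ms\prod_k\phi_k(\delta^{m+1}s)\leq2(4D)^d\,s\prod_k\phi_k(s),$$
as required.
\end{proof}

Under (D) the weights $\mu$ can be replaced by orderings of the indices. For $d=1$ and gaussian variables the next statement is the classical estimate by $\max_ja_j^*\sqrt{\ln(1+j)}$, where $(a_j^*)$ is the decreasing rearrangement of $(\abs{a_j})$.

\begin{cor}\label{cor:perm}
If every $\xi_k$ satisfies \textup{(D)}, then, with constants depending only on $d$ and the distributions,
$$\ind a\sim\min_{\sigma_1,\dots,\sigma_d}\ \max_i\ \abs{a_i}\prod_{k=1}^d\xi_k^{**}\Big(\frac1{\sigma_k(i_k)}\Big),$$
where $\sigma_1,\dots,\sigma_d$ run over the permutations of $[n]$. In particular, for independent standard gaussian $\xi_{k,j}$,
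$$\Ex\max_i\abs{a_i\,\xi_{1,i_1}\cdots\xi_{d,i_d}}\sim_d\min_{\sigma_1,\dots,\sigma_d}\ \max_i\ \abs{a_i}\prod_{k=1}^d\sqrt{\ln(1+\sigma_k(i_k))}.$$
\end{cor}

\begin{proof}
By Corollary \ref{cor:D} and Theorems \ref{thm:main} and \ref{thm:rank}, $\ind a$ is equivalent to $\Lambda(a)$. Given $\mu$, let $\sigma_k(j)$ be the position of $\mu_{k,j}$ in a nonincreasing arrangement of $\mu_{k,1},\dots,\mu_{k,n}$. Then $\mu_{k,j}\leq1/\sigma_k(j)$, so the minimum is at most $\Lambda(a)$.

Conversely, given the permutations, the weights $\mu_{k,j}=1/(2\sigma_k(j)^2)$ are allowed. By the last part of Corollary \ref{cor:D},
$$\phi_k(\mu_{k,j})\leq2\phi_k\big(\sigma_k(j)^{-2}\big)\leq2C'\phi_k\big(1/\sigma_k(j)\big).$$
Finally, in the gaussian case $\phi_k(1/j)\sim\sqrt{\ln(1+j)}$.
\end{proof}

We close with the distributions that were used in \cite{PR} to generate $\ell_p$-norms. A $\log$-$\gamma_{1,p}$ distributed variable has $\Pv(\xi\geq\lambda)=\lambda^{-p}$ for $\lambda\geq1$, that is, $\xi^*(t)=t^{-1/p}$. Here the worst case can be computed exactly.

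\begin{satz}\label{thm:loggamma}
Let $\xi_k$ be $\log$-$\gamma_{1,p_k}$ distributed with $1<p_k<\infty$, and let $\alpha=\sum_k1/p_k$. If $\alpha<1$, then for all $a$
$$\dep a=\frac1{1-\alpha}\,\inf\Big\{\prod_{k=1}^d\norm{v_k}_{p_k}:\ v_k\in[0,\infty)^n,\ \abs{a_i}\leq\prod_{k=1}^dv_{k,i_k}\text{ for all }i\Big\}.$$
If $\alpha\geq1$, then $\dep a=\infty$ for all $a\neq0$.
\end{satz}

\begin{proof}
\underline{Upper bound.} Let $(X_{k,j})$ be admissible, let $v_1,\dots,v_d$ be as in the infimum, and put $Y_k=\max_jv_{k,j}X_{k,j}$. The union bound gives $\Pv(Y_k\geq\lambda)\leq\norm{v_k}_{p_k}^{p_k}\lambda^{-p_k}$, so $Y_k^*(t)\leq\norm{v_k}_{p_k}t^{-1/p_k}$. By the Hardy--Littlewood inequality for $d$ functions,
$$\Ex\max_ia_i\prod_kX_{k,i_k}\leq\Ex\prod_kY_k\leq\int_0^1\prod_kY_k^*(t)\,dt\leq\prod_k\norm{v_k}_{p_k}\int_0^1t^{-\alpha}\,dt .$$

\noindent
\underline{Lower bound.} Denote the infimum by $P(a)$. It is at least $\max_ia_i$. We have $\phi_k(t)=\frac{p_k}{p_k-1}t^{-1/p_k}$, and the vectors $(\mu_{k,j}^{1/p_k})_j$ have $\ell_{p_k}$-norm at most $1$. Hence $P(a)\prod_k\frac{p_k}{p_k-1}\leq\Lambda(a)$, and Observation \ref{obs:var} gives
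$$P(a)\leq\sup_\pi\sum_{i:\,\pi_i>0}\pi_ia_i\prod_k\big(\pi^{(k)}_{i_k}\big)^{-1/p_k}.$$
Now use (\ref{eq:coupling}) with $V_1=\dots=V_d$. Then $\Ex\,a_I\prod_kX_{k,I_k}$ equals the last sum times $\int_0^1t^{-\alpha}dt$. Thus $\dep a\geq P(a)\int_0^1t^{-\alpha}dt$ for $a\neq0$, and both assertions follow.
\end{proof}

This determines, in each dimension, how far the mixed norm in (\ref{eq:PR}) can be exceeded off the product space.

\begin{cor}
Let $1<p<q<\infty$ with $1/p+1/q<1$. Let $d=2$, and let $\xi_1$ be $\log$-$\gamma_{1,q}$ and $\xi_2$ be $\log$-$\gamma_{1,p}$ distributed. Then
$$\sup_{0\neq a\in\R^{n\times m}}\frac{\dep a}{\ind a}\sim_{p,q}\min(n,m)^{1/q}.$$
\end{cor}

\begin{proof}
The estimate (\ref{eq:PR}) holds for these distributions whenever $1<p<q<\infty$, since its proof uses only the tails, see \cite[Section 1]{APP}. Thus $\ind a\sim_{p,q}\norm v_p$, where $v_j=\norm{(a_{ij})_i}_q$. Omit the zero columns and put $u_i=\max_j\abs{a_{ij}}/v_j$. Then $\abs{a_{ij}}\leq u_iv_j$ and $\sum_iu_i^q\leq\min(n,m)$, so Theorem \ref{thm:loggamma} gives the upper bound.

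For the identity matrix of size $l=\min(n,m)$ we have $\norm v_p=l^{1/p}$. By H\"older's inequality, the infimum in Theorem \ref{thm:loggamma} equals $l^{1/p+1/q}$. This gives the lower bound.
\end{proof}

\end{document}
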